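\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Wt}{\widetilde W}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\rt}{\mathbf 1_{\mathrm{root}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\title[A sharp threshold for drift estimation under mBm]{Mean reversion under multifractional noise: a sharp threshold for drift estimation from equally spaced observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

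\begin{abstract}
An Ornstein--Uhlenbeck process with drift $\theta<0$, driven by harmonizable multifractional Brownian motion, is observed with a fixed time step. The Hurst function is unknown and satisfies $H_t=h+O(t^{-\eta})$, where $1/2<h<1$. We prove that $\theta$ can be estimated consistently if and only if $\eta\ge h/2$. In particular, however small the step, there is no consistent estimator over any H\"older class of Hurst functions that allows values above $1/2$. Estimation already fails among smooth functions equal to $h$ at every observation time, although the corresponding laws with different drifts are pairwise singular. For $\eta\ge h/2$ we construct a strongly consistent estimator. Both directions rest on the behaviour at infinity of the first two derivatives of the fractional Brownian field with respect to its index.
\end{abstract}

\maketitle

\section{Introduction}
The purpose of this paper is to decide when the rate of mean reversion $\theta<0$ in the equation $dX_t=\theta X_t\,dt+dY_t$ can be recovered from the observations $X_\Delta,X_{2\Delta},\dots$. Here the step $\Delta>0$ is fixed, and $Y$ is a harmonizable multifractional Brownian motion (mBm) with an unknown Hurst function $H$. For the usual H\"older classes of Hurst functions the answer is negative as soon as values above $1/2$ are allowed. We also determine how close to a constant $H$ must be for the answer to become positive. Over the class $H_t=h+O(t^{-\eta})$ with $1/2<h<1$, a consistent estimator exists exactly when $\eta\ge h/2$ (Theorem~\ref{th:main}).

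For a constant Hurst index the problem is well understood. Likelihood, least squares and moment estimators based on a continuous record were studied in \cite{KLB,HN,HNZ}, and estimators based on a refining grid in \cite{BI,KMR}. With a fixed step, Haress and Hu \cite{HH} estimate the drift together with the unknown index; see \cite{HR} for nonlinear equations. Chen and Zhou \cite{CZ} treat mean reversion under Gaussian noises whose covariance is close to a fractional one. The multifractional model was studied by Dozzi, Kozachenko, Mishura and Ralchenko \cite{DKMR}, whose paper is our starting point. From bounds on the growth of mBm and its increments they deduce that the least squares estimator, which uses a continuous record but no knowledge of $H$, is strongly consistent for $\theta>0$ and consistent for $\theta=0$. They work with Hurst functions above $1/2$, leave $\theta<0$ open, and point out that discretization is delicate in the mean-reverting case even for a constant index. For $\theta>0$ sampling causes no difficulty, since their proof gives $(n\Delta)^{-1}\log|X_{n\Delta}|\to\theta$. More recently, the ratio of the two drift coefficients of a singular mean-reverting equation driven by mBm was estimated from a continuous record in \cite{MRY}. We know of no earlier result on the existence of consistent estimators of $\theta<0$ from equally spaced observations of the multifractional model.

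The threshold has a simple origin. Write $Y_t=B(t,H_t)$, where $B(t,a)$ is the fractional Brownian field, and let $B_j(t)=\partial_a^jB(t,h)$. Then
\[
Y_t=B_0(t)+(H_t-h)B_1(t)+\tfrac12(H_t-h)^2B_2(t)+\cdots,
\]
and each $B_j(t)$ is of order $t^h$ up to logarithms. The linear term is responsible for the growing bound on increments in \cite[Lemma~3.1]{DKMR}. When $\eta<h$ it can make the variance of $X_t$ unbounded. However, it vanishes at the zeros of $B_1$. If $\eta\ge h/2$, the quadratic term is also negligible near infinitely many of these zeros, and $\theta$ can be read off the calmest stretches of the record. If $\eta<h/2$, the two terms need never be small together. We then choose $H$ at random, and let it oscillate between observation times, so that these terms imitate the contribution of a different drift.

The obstruction is not a lack of identifiability. For every $\eta>0$, the drift can be estimated if $H$ is known to belong to a finite subset of the class (Theorem~\ref{th:finite}), so any two laws with different drifts are singular. That pairwise singularity need not yield a consistent estimator is known in abstract settings \cite{MPW}. Our negative result uses the classical method of two priors \cite[Section~2.7.4]{Tsy}; the work lies in constructing them. We make no claim about $h\le1/2$, about steps tending to zero, or about continuous records.

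Section~\ref{sec:gauss} contains total variation bounds for Gaussian sequences. Section~\ref{sec:mbm} describes the behaviour of $B_1$ and $B_2$ at infinity and the effect of an oscillation of $H$. Section~\ref{sec:est} treats the statistical problem.

\section{Total variation bounds for Gaussian sequences}\label{sec:gauss}
Throughout the paper $h\in(1/2,1)$. We fix
\[
0<\delta<\frac{2h-1}{4},\qquad \gamma=\frac{\delta}{20},\qquad \mu=\frac{\gamma(2h-1)}{4}.
\]
The letters $C,c$ denote positive constants. A standard complex Gaussian variable or Brownian motion has independent standard real and imaginary parts.

In this section, and wherever it is applied, sequences are indexed by the integers $k\ge n$, where $n=2^J\to\infty$. We write $U\approx V$ if the total variation distance $d_{TV}$ between the laws of $U$ and $V$ tends to $0$. For random variables $A_k$ and numbers $a_k\ge0$ we write $A_k\prec a_k$ if, for every $\tau>0$,
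\[
\P\{|A_k|\le k^\tau a_k\text{ for all }k\ge n\}\to1 .
\]
A second index $l\le k$ is allowed. By the union bound, $A_k\prec a_k$ if all moments of $A_k/a_k$ grow at most like powers of $\log k$. The same holds if $A_k$ is conditionally centered Gaussian with conditional standard deviation $\prec a_k$. In the applications all constants and limits are uniform in drifts ranging over a compact subset of $(-\infty,0)$.

\subsection{Triangular perturbations and changes of covariance}
The first lemma is a triangular case of the change of variables for Gaussian measures, cf.\ \cite{Ramer}.

\begin{lemma}\label{l:shift}
Let $\xi_k$ be independent standard real or complex Gaussian variables, independent of a random element $\cA$. Suppose that $r_k=r_k(\cA,\xi_n,\dots,\xi_k)$, as a function of $\xi_k$, is bounded by $\lambda_k$ and is $\lambda_k$-Lipschitz, where $\lambda_k=\lambda_k(\cA,\xi_n,\dots,\xi_{k-1})$. If $\sum_k\lambda_k^2\to0$ in probability, then $(\cA,\xi+r)\approx(\cA,\xi)$.
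\end{lemma}

\begin{proof}
Fix $\eps\le1/4$ and replace $r_k$ by $0$ whenever $\sum_{l\le k}\lambda_l^2>\eps$. This changes $r$ with probability tending to $0$. Each map $\xi_k\mapsto\xi_k+r_k$ is now a bi-Lipschitz bijection. Hence, on any finite initial set of coordinates, the relative entropy of the law of $(\cA,\xi+r)$ with respect to that of $(\cA,\xi)$ equals
\[
\sum_k\E\left[\langle\xi_k,r_k\rangle+\tfrac12|r_k|^2-\log\det(I+\nabla r_k)\right],
\]
where $\nabla$ acts on $\xi_k$. Integration by parts gives $\E\langle\xi_k,r_k\rangle=\E\tr\nabla r_k$. For matrices of size at most two with $\|M\|\le1/2$ we have $|\tr M-\log\det(I+M)|\le2\|M\|^2$. So the entropy is at most $3\eps$, and Pinsker's inequality finishes the proof.
\end{proof}

We shall also use \cite[Theorem~1.1]{DMR}: for positive definite matrices $\Sigma,\Sigma'$, the distance between $N(m,\Sigma)$ and $N(m,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS}$. If $\Sigma\ge\operatorname{diag}(\sigma_k^2)$, this gives
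\begin{equation}\label{eq:dmr}
d_{TV}\bigl(N(m,\Sigma),N(m,\Sigma')\bigr)^2\le\frac94\sum_{k,l}\frac{(\Sigma'_{kl}-\Sigma_{kl})^2}{\sigma_k^2\sigma_l^2}.
\end{equation}
The bound passes to infinite sequences, since their distance is the supremum of the distances of finite sections.

\subsection{Random amplitudes on the dyadic tree}
Let $I_j$ be the set of integers in $[2^j,2^{j+1})$. For $k\in I_j$, let $d(k)$ be the largest power of $2$ dividing $k$, and put $p(k)=k-d(k)$. Thus $p(2^j)=0$, and $p(k)\in I_j$ for all other $k\in I_j$. At most $2^i$ elements of $I_j$ have $d(k)=2^{j-i}$. We call $k\in I_j$ a \emph{root} if $d(k)\ge2^{(1-\gamma)j}$, and write $\rt$ for the indicator of the roots. Then
\begin{equation}\label{eq:count}
\#\{\text{roots in }I_j\}\le2^{\gamma j},\qquad
\sum_{k\in I_j\text{ not a root}}\left(\frac{d(k)}k\right)^{2h}\le C2^{-4\mu j}.
\end{equation}
Define an operator on sequences by
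\[
(Dx)_k=\begin{cases}x_k,&k\text{ a root},\\ x_k-x_{p(k)},&\text{otherwise}.\end{cases}
\]
It is invertible. For $k\in I_j$, the value $(D^{-1}y)_k$ is the sum of $y_l$ along $l=k,p(k),p(p(k)),\dots$, up to and including the first root. There are at most $j+1$ terms, and all their indices lie in $I_j$.

Given independent standard real Gaussian variables $g_k$, define
\begin{equation}\label{eq:zeta}
\zeta_0=0,\qquad \zeta_k=\zeta_{p(k)}+j^{3/4}\left(d(k)/k\right)^{\mu}g_k,\quad k\in I_j,\ j\ge J.
\end{equation}
The amplitudes $e^{\zeta_k}$ are subpolynomial, yet they hide any nondegenerate planar Gaussian factor of regularity $h>1/2$.

\begin{lemma}\label{l:zeta}
Let $(F_k)$ be a centered complex Gaussian sequence, determined by a random element $\cA$ independent of $\zeta$. Suppose that the variances of the $F_k$ and their densities on the plane are uniformly bounded, and that
\begin{equation}\label{eq:Finc}
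\|F_k-F_l\|_2\le Cx^h\log^2(e/x),\qquad x=(k-l)/k,\quad n\le l<k.
\end{equation}
Then $e^{\pm\zeta_k}\prec1$, $|F_k|^{\pm1}\prec1$, and $(\cA,\zeta+q\log|F|)\approx(\cA,\zeta)$ for $q=1,2$.
\end{lemma}

\begin{proof}
We have
\[
\max_{I_j}|\zeta_k|\le j^{3/4}\sum_{i=0}^j2^{-\mu i}\max\{|g_k|:k\in I_j,\ d(k)=2^{j-i}\}.
\]
The $L^8$ norm of the right side is at most $Cj^{3/4}$. Hence $\P\{\max_{I_j}|\zeta_k|>\tau j\}\le C_\tau j^{-2}$, and $e^{\pm\zeta_k}\prec1$.

Put $f_k=\log|F_k|$ and $f_0=0$. For $0<b<1$,
\[
|f_k-f_l|\le C|F_k-F_l|^b\left(|F_k|^{-b}+|F_l|^{-b}\right).
\]
The moments $\E f_k^2$ and $\E|F_k|^{-s}$, $0<s<2$, are bounded. Since $1+3\mu<2h$, H\"older's inequality with $b$ close to $1$ gives $\E(f_k-f_{p(k)})^2\le C(d(k)/k)^{1+3\mu}$. Adding $qf$ to $\zeta$ amounts to adding to $g_k$ the $\cA$-measurable variable
\[
r_k=q\,(f_k-f_{p(k)})\,j^{-3/4}(d(k)/k)^{-\mu}.
\]
Now $\sum_{k\in I_j}\E r_k^2\le Cj^{-3/2}$, so Lemma~\ref{l:shift} proves the last assertion. It follows that $e^{\pm(\zeta_k+f_k)}\prec1$, and therefore $|F_k|^{\pm1}\prec1$.
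\end{proof}

\section{Asymptotic behaviour of multifractional Brownian motion near a constant index}\label{sec:mbm}

\subsection{Definition and assumptions}
Let $\Wt$ be the Fourier transform of a real white noise, normalized so that $\E|\int\Phi\,d\Wt|^2=\int|\Phi|^2$. Put
\[
B(t,a)=\Lambda(a)\int_\R\frac{e^{itu}-1}{|u|^{a+1/2}}\,\Wt(du),\qquad t\in\R,\ 0<a<1,
\]
where $\Lambda$ is a known positive $C^\infty$ function. The choice in \cite{DKMR} is $\Lambda=1$. We use a version for which $B$ and all its derivatives in $a$ are jointly continuous, cf.\ \cite{AT}. The harmonizable mBm \cite{BJR} with a continuous Hurst function $H\colon\R_+\to(0,1)$ is $Y_t=B(t,H_t)$. For $\eta>0$, let $\cH(h,\eta)$ be the class of such functions with
\[
H_t=h+O(t^{-\eta}),\qquad t\to\infty.
\]

Put $B_j(t)=\partial_a^jB(t,h)$. For an interval $I=[s,s+\ell]$ define
\[
\Xi_j(I)=\partial_a^j\left[\ell^{-a}\bigl(B(s+\ell,a)-B(s,a)\bigr)\right]_{a=h}.
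\]
By the Leibniz rule,
\begin{equation}\label{eq:leib}
B_j(s+\ell)-B_j(s)=\ell^h\sum_{i=0}^j\binom ji(\log\ell)^{j-i}\,\Xi_i(I).
\end{equation}
For $k\ge2$, with $\Xi_j=\Xi_j([0,k])$, we set
\[
F_k=\Xi_0+\frac{\Xi_1}{\log k}+i\left(\Xi_1+\frac{\Xi_2}{\log k}\right).
\]
Then
\begin{equation}\label{eq:BF}
B_1(k)=k^h\log k\,\Re F_k,\qquad B_2(k)=k^h\left(\log^2k\,\Re F_k+\log k\,\Im F_k\right).
\end{equation}

\begin{lemma}\label{l:xi}
The variables $\Xi_0(I),\Xi_1(I),\dots$ are linearly independent, and their joint law does not depend on $I$. If $|I|\le|I'|$, then
\begin{equation}\label{eq:cov}
|\E\,\Xi_i(I)\Xi_j(I')|\le C_{ij}\left(|I|/|I'|\right)^{(1-h)/2}.
\end{equation}
For large $n$, the sequence $(F_k)_{k\ge n}$ satisfies the assumptions of Lemma~\ref{l:zeta}.
\end{lemma}

\begin{proof}
The kernel of $\Xi_j(I)$ is $e^{isu}(e^{i\ell u}-1)\ell^{-h}|u|^{-h-1/2}P_j(\log(\ell|u|))$, where $P_j$ is a fixed polynomial of degree exactly $j$. This gives the first assertion. With $x=|I|/|I'|$, the substitution $v=|I'|u$ bounds the covariance by
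\[
Cx^{1-h}\int_\R\min(1,|v|)\,|v|^{-2h}\,\bigl|P_i(\log(x|v|))P_j(\log|v|)\bigr|\,dv\le Cx^{1-h}\log^i(e/x).
\]
This proves \eqref{eq:cov}. The covariance matrix of $F_k$ converges to that of $(\Xi_0,\Xi_1)$, which is nondegenerate. It remains to check \eqref{eq:Finc} for $x=(k-l)/k\le1/2$. For this, differentiate the identity
\[
k^{-a}B(k,a)=(1-x)^a\,l^{-a}B(l,a)+x^a\,(k-l)^{-a}\bigl(B(k,a)-B(l,a)\bigr)
\]
at most twice in $a$, and use $|1/\log k-1/\log l|\le Cx$.
\end{proof}

Formula \eqref{eq:leib} holds with any index $a$ in place of $h$. In particular, $\|\partial_a^jB(s,a)\|_2\le Cs^a\log^js$ for $s\ge2$, locally uniformly in $a$.

\subsection{Quiet times}
Call an integer $N$ \emph{$\eps$-quiet} if
\[
|B_1(N)|\le\eps N^{h/2}\quad\text{and}\quad|B_2(N)|\le\eps N^h.
\]

\begin{theorem}\label{th:quiet}
With probability $1$, for every $\eps>0$ and all large integers $n$ there is an $\eps$-quiet integer in $[\log n,n/2]$.
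\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$; constants may depend on it. By \eqref{eq:BF}, a large $N$ is $\eps$-quiet on the event
\[
E_N=\left\{|\Re F_N|\le N^{-2h/3},\ |\Im F_N|\le\eps/(2\log N)\right\}.
\]
With $w_N=N^{2h/3-1}\le1$ we have $w_N\P(E_N)\asymp1/(N\log N)$. Fix a large constant $M$, and call the intervals $[M^i,(1+1/M)M^i]$ blocks. For large $N_1$ and $N_2\ge N_1^3$, let $S=\sum w_N\mathbf 1_{E_N}$, where $N$ runs over the integers of $[N_1,N_2]$ that lie in blocks. Then
\[
\E S\ge c\log(\log N_2/\log N_1).
\]
We show that $\Var S\le C\,\E S$.

Let $N<N'$ lie in different blocks, so that $N/N'\le2/M$. By \eqref{eq:cov}, on $[-1,1]^4$ the joint density of $(F_N,F_{N'})$ equals the product of the marginal densities times $1+O((N/N')^{(1-h)/2})$. Hence, for fixed $N$,
\[
\sum_{N'}w_{N'}\Cov(\mathbf 1_{E_N},\mathbf 1_{E_{N'}})\le C\P(E_N)\sum_{N'>N}\frac{(N/N')^{(1-h)/2}}{N'}\le C\P(E_N).
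\]

Now let $N'=N+d$ lie in the same block as $N$, so that $1\le d\le N/M$. By \eqref{eq:leib}, the standard deviation of $B_1(N')-B_1(N)$ is of order $d^h\log(2d)$. By \eqref{eq:cov}, its correlation with $F_N$ is small when $M$ is large. Its conditional standard deviation given $F_N$ is therefore of the same order. Since $|B_1(N')|\le CN^{h/3}\log N$ on $E_{N'}$, we obtain
\[
\sum_{N'}w_{N'}\P(E_{N'}\mid E_N)\le CN^{h-1}\log N\sum_{d\le N}\frac1{d^h\log(2d)}\le C.
\]

Thus $\Var S\le C\,\E S$, and $\P\{S=0\}\le C/\E S$. Apply this to the intervals $[\exp e^{i^3},\exp e^{(i+1)^3}]$. The probabilities are $O(i^{-2})$, so almost surely all but finitely many of these intervals contain an $\eps$-quiet integer. For large $n$ one of them lies inside $[\log n,n/2]$.
\end{proof}

\subsection{Oscillation of the Hurst function between two integers}
The next lemma shows that a small oscillation of $H$ produces a prescribed linear combination of $B_1$ and $B_2$. Fix a compact set $\Theta_0\subset(-\infty,0)$, and put
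\begin{gather*}
G_k=(B_1(k),B_2(k)),\qquad c_k=k^{-h+\delta+\mu},\\
Q_k=[-c_k,c_k]\times[c_*c_k,2c_k],\qquad c_*=\tfrac12\min_{\theta\in\Theta_0}(1-e^\theta).
\end{gather*}

\begin{lemma}\label{l:osc}
For $\theta\in\Theta_0$, large $k$ and $z\in Q_k$ there is a function $u_{k,z}\in C_c^\infty(k-1,k)$, depending smoothly on $z$, with $|u_{k,z}|\le Ck^{-h/2+\delta}$ and $|u_{k,z}'|\le Ck^{-\delta/4}$, such that
\[
e_k(z):=\theta\int_{k-1}^ke^{\theta(k-s)}\bigl[B(s,h+u_{k,z}(s))-B_0(s)\bigr]ds+\langle z,G_k\rangle
\]
satisfies $\sup_{z\in Q_k}\bigl(|e_k(z)|+c_k|\nabla e_k(z)|\bigr)\prec k^{3\delta-h}$.
\end{lemma}

\begin{proof}
Let $\rho(s)=|\theta|e^{\theta(k-s)}$. Translate a fixed nonnegative smooth bump into $(k-1,k)$ and normalize it to a function $\psi$ with $\int\rho\psi=1$. For $z=(\alpha,\beta)$ put
\[
\omega=k^{h/2-\delta},\qquad\chi(s)=\frac{2\psi(s)\sin\omega s}{(\int\rho\psi^2)^{1/2}},\qquad u=u_{k,z}=\alpha\psi+\sqrt\beta\,\chi.
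\]
The bounds on $u$ and $u'$ follow from $|u|\le C\sqrt{c_k}$ and $|u'|\le C\omega\sqrt{c_k}$. The integral of a fixed bump against $e^{im\omega s}$, $m\ne0$, is smaller than every power of $1/k$. Therefore
\[
\int\rho u=\alpha+O(c_k^2),\qquad\frac12\int\rho u^2=\beta+O(c_k^2),\qquad\int\rho u^3=O(c_k^2).
\]

Expand $B(s,h+u)-B_0(s)$ to third order in $u$, and write $B_j(s)=B_j(k)+(B_j(s)-B_j(k))$. The terms containing $B_j(k)$ cancel $\langle z,G_k\rangle$ up to an error $\prec k^hc_k^2$. Since $\int_{k-1}^k|B_j(s)-B_j(k)|\,ds\prec1$, the other terms are $\prec c_k$, with the exception of
\[
\sqrt\beta\int\rho(s)\chi(s)\bigl(B_1(s)-B_1(k)\bigr)ds.
\]
At frequency $v$, the kernel of the last integral is
\[
|v|^{-h-1/2}P_1(\log|v|)\int\rho(s)\chi(s)(e^{isv}-e^{ikv})\,ds.
\]
For $|v|\le\omega/2$, integration by parts bounds the integral in this kernel by $C_m\omega^{-m}\min(1,|v|)$ for every $m$. By Plancherel's theorem, the range $|v|>\omega/2$ contributes at most $C\omega^{-2h-1}\log^2\omega\le C\omega^{-2}$ to the variance. So the exceptional term is $\prec\sqrt{c_k}/\omega$.

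All the errors so far are polynomials of bounded degree in $\alpha$ and $\sqrt\beta$, and the bounds hold for each monomial. Hence they also hold for $c_k$ times the gradient. The Taylor remainder, and $c_k$ times its gradient, are at most
\[
Cc_k^2\int_{k-1}^k\sup_{|a-h|\le C\sqrt{c_k}}|\partial_a^4B(s,a)|\,ds\prec k^hc_k^2.
\]
Here the supremum is bounded by $|B_4(s)|+\int|\partial_a^5B(s,a)|\,da$, and $k^a\asymp k^h$ in this range. Each of $k^hc_k^2$, $c_k$ and $\sqrt{c_k}/\omega$ is at most $k^{3\delta-h}$.
\end{proof}

\section{Drift parameter estimation from equally spaced observations}\label{sec:est}

\subsection{The model and the threshold}
Let $x_0\in\R$ be known, let $\theta<0$, and let $X$ solve
\[
X_t=x_0+\theta\int_0^tX_s\,ds+Y_t .
\]
An estimator is a sequence of Borel functions of $X_\Delta,\dots,X_{n\Delta}$. It is consistent on a set of pairs $(\theta,H)$ if it converges in probability to $\theta$ under each pair. No uniformity is required.

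\begin{theorem}\label{th:main}
Let $1/2<h<1$, $\eta>0$, $\Delta>0$, and let $\Theta\subset(-\infty,0)$ be an interval of positive length. An estimator consistent on $\Theta\times\cH(h,\eta)$ exists if and only if $\eta\ge h/2$. In that case it can be chosen strongly consistent.
\end{theorem}

This follows from Theorems~\ref{th:pos} and~\ref{th:neg} below. The time change $t\mapsto\Delta t$ replaces $\theta$, $H_t$ and $\Lambda(a)$ by $\Delta\theta$, $H_{\Delta t}$ and $\Delta^a\Lambda(a)$. We may therefore assume from now on that $\Delta=1$.

We have
\[
X_t=x_0e^{\theta t}+(\cR_\theta Y)_t,\qquad(\cR_\theta y)_t=y_t+\theta\int_0^te^{\theta(t-s)}y_s\,ds.
\]
Let $Z$ be the solution corresponding to $H\equiv h$. Then $Z_t=Z_t^\circ+e^{\theta t}(x_0-Z_0^\circ)$, where $Z_t^\circ=\int_{-\infty}^te^{\theta(t-s)}dB_0(s)$ is stationary, with covariance
\[
\Gamma_{\theta,h}(q)=\Lambda(h)^2\int_\R\frac{|u|^{1-2h}\cos qu}{u^2+\theta^2}\,du.
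\]
By scaling and by \cite[Theorem~2.3]{CKM},
\begin{equation}\label{eq:Gamma}
\Gamma_{\theta,h}(0)=c(h)|\theta|^{-2h},\qquad\Gamma_{\theta,h}(q)\asymp q^{2h-2}\quad(q\to\infty),
\end{equation}
where $c(h)$ is positive and continuous.

\subsection{Strongly consistent estimators}
Let $L_N=\lfloor\exp\sqrt{\log N}\rfloor$. We regard a sequence restricted to the window $N\le k<N+L_N$ as a vector, with the norm
\[
\|x\|_N^2=\frac1{L_N}\sum_{k=N}^{N+L_N-1}x_k^2.
\]
For an integer $q\ge0$ put $(A_qx)_k=x_k+x_{k+q}$ and $\nu_q(\theta,h)=2\Gamma_{\theta,h}(0)+2\Gamma_{\theta,h}(q)$.

\begin{lemma}\label{l:win}
Let $H\in\cH(h,\eta)$, $K=\lfloor h/\eta\rfloor$ and $y^{(j)}=\cR_\theta((H-h)^j)/j!$. Then $y_k^{(j)}=O(k^{-j\eta})$, and almost surely, as $N\to\infty$,
\begin{equation}\label{eq:win}
\max_{N\le k\le N+2L_N}\Bigl|X_k-Z_k^\circ-\sum_{j=1}^KB_j(N)y_k^{(j)}\Bigr|\to0.
\end{equation}
Moreover, let $\Pi_N$ be nonrandom orthogonal projections of rank $O(\log^2N)$. Then for each $q$, almost surely,
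\begin{equation}\label{eq:lln}
\|A_qZ^\circ\|_N^2\to\nu_q(\theta,h),\qquad\|\Pi_NA_qZ^\circ\|_N\to0.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $y^{(j)}$ is immediate. Since $s^{|H_s-h|}=O(1)$, Taylor's formula gives
\[
\Bigl\|Y_s-\sum_{j=0}^KB_j(s)(H_s-h)^j/j!\Bigr\|_2=O\bigl(s^{h-(K+1)\eta}\log^{K+1}s\bigr).
\]
For $j\ge1$, replacing $B_j(s)$ by $B_j(N)$ costs at most $C(1+s)^{-\eta}(1+|s-N|)$ in $L^2$. Applying $\cR_\theta$, we see that each variable in \eqref{eq:win} is Gaussian with $L^2$ norm $O(N^{-c})$. The Borel--Cantelli lemma gives \eqref{eq:win}.

By \eqref{eq:Gamma}, the covariance matrix of $A_qZ^\circ$ on the window has operator norm at most $CL_N^{2h-1}$. We have $\E\|A_qZ^\circ\|_N^2=\nu_q$ and $\E\|\Pi_NA_qZ^\circ\|_N^2\le CL_N^{2h-2}\log^2N\to0$. By Gaussian concentration, each of the two norms deviates from its root mean square by more than $\eps$ with probability at most $C\exp(-c\eps^2L_N^{2-2h})$. This is summable in $N$.
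\end{proof}

Fix $1/2<h_1<h_2<1$. For large $n$ and $0\le q\le n/4$ put
\[
\hat\nu_{n,q}=\min_{\log n\le N\le n/2}\|A_qX\|_N^2.
\]
Let $(\hat\theta_n,\hat h_n)$ be a measurable minimizer, to within $1/n$, of
\[
\sum_{0\le q\le n/4}2^{-q}\min\bigl\{1,|\hat\nu_{n,q}-\nu_q(\theta',h')|\bigr\}
\]
over $(\theta',h')\in(-\infty,0)\times[h_1,h_2]$. This estimator uses neither $H$ nor its limit $h$.

\begin{theorem}\label{th:pos}
If $\theta<0$, $h\in[h_1,h_2]$ and $H\in\cH(h,h/2)$, then $(\hat\theta_n,\hat h_n)\to(\theta,h)$ almost surely.
\end{theorem}

\begin{proof}
Fix $q$ and apply Lemma~\ref{l:win} with $K=2$. Let $\Pi_N$ project onto the span of $A_qy^{(1)}$ and $A_qy^{(2)}$. Almost surely,
\[
\|A_qX\|_N\ge\|(I-\Pi_N)A_qX\|_N=\|(I-\Pi_N)A_qZ^\circ\|_N+o(1)\to\nu_q^{1/2}.
\]
On the other hand, along $\eps$-quiet $N$ we have $\|A_qX\|_N\le\nu_q^{1/2}+C\eps+o(1)$. By Theorem~\ref{th:quiet}, $\hat\nu_{n,q}\to\nu_q(\theta,h)$.

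Consequently $\nu_q(\hat\theta_n,\hat h_n)\to\nu_q(\theta,h)$ for every $q$. The case $q=0$ confines $\hat\theta_n$ to a compact subset of $(-\infty,0)$. Any limit point $(\theta',h')$ satisfies $\Gamma_{\theta',h'}=\Gamma_{\theta,h}$ on the integers. By \eqref{eq:Gamma}, $h'=h$, and then $\theta'=\theta$.
\end{proof}

\begin{theorem}\label{th:finite}
Let $\eta>0$ and let $\mathcal F\subset\cH(h,\eta)$ be finite. There is an estimator that is strongly consistent on $(-\infty,0)\times\mathcal F$. In particular, the laws of $(X_k)_{k\ge1}$ for two different negative drifts and any two functions in $\cH(h,\eta)$ are singular.
\end{theorem}

\begin{proof}
Each $y_k^{(j)}$ is an analytic function of $w=(1+\theta)/(1-\theta)$ in the unit disc. It is bounded on compact subsets, uniformly in $k$. For a fixed $\theta$, its Taylor polynomial of degree $\lceil\log^2N\rceil$ therefore has error $o(N^{-2})$. Let $\Pi_N$ project onto the span of the coefficient vectors of these polynomials, for all $j\le K$ and $H\in\mathcal F$. This projection does not depend on $\theta$. Since $B_j(N)=O(N)$ almost surely, Lemma~\ref{l:win} gives $\|(I-\Pi_N)X\|_N^2\to c(h)|\theta|^{-2h}$. Solving for $\theta$ yields the estimator.
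\end{proof}

\subsection{Non-existence of consistent estimators}
For $0<\eps<1-h$, let $\cH_\eps(h,\eta)$ be the set of $C^\infty$ functions $H$ such that
\[
H_k=h\ \text{ for all integers }k\ge0,\qquad|H_t-h|\le\eps(1+t)^{-\eta},\qquad|H_t'|\le\eps.
\]

\begin{theorem}\label{th:neg}
Let $0<\eta<h/2$, $0<\eps<1-h$ and $\theta_0<0$. For every $\theta_1$ sufficiently close to $\theta_0$ there are random functions $H^0,H^1$ with values in $\cH_\eps(h,\eta)$, independent of $\Wt$, with the following property. The laws of the whole sequence $(X_k)_{k\ge1}$ under $(\theta_0,H^0)$ and under $(\theta_1,H^1)$ are at total variation distance at most $\eps$.
\end{theorem}

We first record some facts about the moving average form of $Z^\circ$. The process $B_0$ has the Mandelbrot--Van Ness representation \cite{MVN} with respect to a two-sided Brownian motion $W$. This $W$ is obtained from $\Wt$ by a Fourier multiplier of constant modulus. Hence a real variable $\int\Phi\,d\Wt$ equals $\int g\,dW$ for some $g$ with
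\begin{equation}\label{eq:sup}
\|g\|_\infty\le C\|\Phi\|_{L^1}.
\end{equation}
Furthermore, $Z_t^\circ=\int_{-\infty}^t\varphi_\theta(t-s)\,dW_s$, where
\[
\varphi_\theta(x)=C\int_0^xe^{\theta(x-y)}y^{h-3/2}\,dy\quad(x>0),\qquad\varphi_\theta(x)=0\quad(x\le0).
\]
Splitting the integral at $x/2$ shows that $|\varphi_\theta(x)|\le C(1+x)^{h-3/2}$ for $x>0$, and that $|\varphi_\theta'(x)|\le Cx^{h-5/2}$ for $x\ge1$. So $\varphi_\theta\in L^2\cap L^\infty$, and for integers $d\ge1$, $m\ge0$,
\begin{equation}\label{eq:phi}
\|\varphi_\theta-\varphi_\theta(\cdot-d)\|_{L^2[md,(m+1)d]}\le C(1+m)^{h-5/2}.
\end{equation}
For a sequence $a=(a_l)_{l\ge n}$ and a Brownian motion $U$ independent of it, write
\[
V_\theta[a,U]_k=\int_{n-1}^k\varphi_\theta(k-s)\,a_{\lceil s\rceil}\,dU_s,\qquad k\ge n.
\]

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Choose $\delta$ so that also $\delta<h/2-\eta$. Let $\Theta_0\subset(-\infty,0)$ be a compact neighbourhood of $\theta_0$, and let $\theta_1\in\Theta_0$. We use the conventions of Section~\ref{sec:gauss}, and abbreviate $d=d(k)$, $p=p(k)$. The true drift, either $\theta_0$ or $\theta_1$, is denoted by $\theta$.

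\smallskip
\emph{Step 1. Construction of the Hurst function.}
Take the following objects, independent of each other and of $\Wt$: three copies $\zeta,\zeta^0,\zeta^1$ of \eqref{eq:zeta}; a standard complex Gaussian sequence $\xi$; two standard real Gaussian sequences $\xi^0,\xi^1$; and two complex Brownian motions $W^0,W^1$. For $i=0,1$ put
\[
\sigma_k=k^\delta e^{\zeta_k},\qquad\sigma_k^i=k^\delta e^{\zeta_k^i}.
\]
Define sequences $x$, $v^i$ and $m$ by
\begin{gather*}
(Dx)_k=\sigma_k\xi_k,\qquad(Dv^i)_k=\sigma_k^i\bigl(\xi_k^i+k^\mu\rt(k)\bigr),\\
m=x+\sum_{i=0,1}V_{\theta_i}\bigl[(v^i)_+^{1/2},W^i\bigr].
\end{gather*}
The sequence $x$ will absorb error terms. The other two terms of $m$ imitate $Z$ under the two drifts. By Lemma~\ref{l:zeta},
\[
x_k\prec k^\delta,\qquad v_k^i\prec k^{\delta+\mu}\le k^{4\delta/3},\qquad m_k\prec k^\delta.
\]
With probability tending to $1$ all $v_k^i$ are positive, because the root term dominates the sum defining $v_k^i$.

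Define real-linear maps $T_k\colon\mathbb C\to\R^2$ by
\[
T_kz=\left(-\frac{\Re z}{\log k}-\Im z,\ \frac{\Im z}{\log k}\right).
\]
They are uniformly bounded, and $\langle T_kz,G_k\rangle=-k^h\Re(F_kz)$ by \eqref{eq:BF}. Put
\[
M_{n-1}=0,\qquad M_k=k^{-h}T_km_k+(0,c_k),\qquad z_k=M_k-e^\theta M_{k-1}\quad(k\ge n).
\]
Let $\bar z_k$ be the point of $Q_k$ nearest to $z_k$. Since $k^{-h}m_k\prec k^{-\mu}c_k$, with probability tending to $1$ we have $\bar z_k=z_k$ for all $k$. The random Hurst function attached to $\theta$ is
\[
H=h+\sum_{k\ge n}u_{k,\bar z_k}.
\]
By Lemma~\ref{l:osc}, all its realizations belong to $\cH_\eps(h,\eta)$ when $n$ is large.

For $k<n$ we have $X_k=Z_k$; we denote this initial vector by $Z_{<n}$. For $k\ge n$,
\[
X_k-Z_k=e^\theta(X_{k-1}-Z_{k-1})-\langle\bar z_k,G_k\rangle+e_k(\bar z_k).
\]
Define $E_{n-1}=0$ and
\[
E_k=e^\theta E_{k-1}+e_k(\bar z_k)+e^\theta\langle M_{k-1},G_k-G_{k-1}\rangle.
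\]
On the event $\bar z=z$, induction gives $X_k-Z_k=-\langle M_k,G_k\rangle+E_k$. That is,
\begin{equation}\label{eq:X}
X_k=Z_k+\Re(F_km_k)-c_kB_2(k)+E_k,\qquad k\ge n.
\end{equation}
We may thus take \eqref{eq:X} as the definition of $X_k$, at a cost $o(1)$ in total variation. The variable $E_k$ depends on $\xi_k$ only through $e_k(\bar z_k)$, and does not depend on later $\xi_l$. By Lemma~\ref{l:osc}, its supremum and its Lipschitz constant in $\xi_k$ are both $\prec k^{3\delta-h}$. Since $D$ is invertible, it suffices to study the pair $(Z_{<n},DX)$.

\smallskip
\emph{Step 2. Removal of the error terms.}
Let $B_2^{\mathrm{low}}$ be the part of $B_2$ coming from the frequencies $|u|\le1$. Put
\[
b_k=-c_kB_2^{\mathrm{low}}(k)\rt(k),\qquad Z^{\mathrm{new}}=V_\theta[1,W].
\]
Then \eqref{eq:X} gives
\begin{equation}\label{eq:DX}
DX=DZ^{\mathrm{new}}+b+\sum_{i=0,1}D\Re V_{\theta_i}\bigl[F(v^i)_+^{1/2},W^i\bigr]+\Re(F\sigma\xi)+r,
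\end{equation}
where products of sequences are taken termwise. The remainder $r$ is the sum of the five sequences listed below. In estimating them we use $F_k-F_l\prec((k-l)/k)^h$, which follows from \eqref{eq:Finc}.

\begin{enumerate}[(a)]
\item The sequence $DE$. Its $k$th term and the Lipschitz constant of that term in $\xi_k$ are $\prec k^{3\delta-h}$, uniformly in $\xi_k$.

\item The sequence $\Re(D(Fx)-F\,Dx)$. It vanishes at roots. Elsewhere it equals $\Re((F_k-F_p)x_p)\prec k^\delta(d/k)^h$.

\item The sequence $-D(cB_2)-b$. It is $\prec c_k\le k^{3\delta-h}$ at roots, and $\prec k^{\delta+\mu}(d/k)^h$ elsewhere, by \eqref{eq:leib}.

\item The sum over $i$ of $D\Re\bigl(FV_{\theta_i}[a,W^i]-V_{\theta_i}[Fa,W^i]\bigr)$, where $a=(v^i)_+^{1/2}$. At roots this is $\prec k^{2\delta/3}$. Elsewhere the $i$th summand is the real part of
\begin{multline*}
\qquad(F_k-F_p)V_{\theta_i}[a,W^i]_p\\
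+\int_{n-1}^k\bigl(\varphi_{\theta_i}(k-s)-\varphi_{\theta_i}(p-s)\bigr)(F_k-F_{\lceil s\rceil})a_{\lceil s\rceil}\,dW_s^i.
\end{multline*}
By \eqref{eq:phi}, the conditional variance of the integral given $F$ and $a$ is $\prec k^{4\delta/3}(d/k)^{2h}\sum_{l\ge0}(1+l)^{4h-5}$. The series converges. Hence the whole expression is $\prec k^{2\delta/3}(d/k)^h$.

\item The sequence $D(Z-Z^{\mathrm{new}})$, where
\[
Z_k-Z_k^{\mathrm{new}}=\int_{-\infty}^{n-1}\varphi_\theta(k-s)\,dW_s+e^{\theta k}(x_0-Z_0^\circ).
\]
It is $\prec1$ at roots, and $\prec(1+(k-n)/d)^{-1}$ elsewhere, by \eqref{eq:phi}. The squares of the latter bounds have a bounded sum over all $k\ge n$ with a given value of $d(k)$.
\end{enumerate}

Let $a_k^*$ be the sum of these five bounds. By \eqref{eq:count},
\[
\sum_{k\in I_j}k^{-2\delta}(a_k^*)^2\le C\left(2^{(1-2h+4\delta)j}+2^{-2\mu j}+2^{(\gamma-2\delta/3)j}+j2^{-2\delta j}\right)\le C2^{-cj}.
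\]
Only (a) involves $\xi_k$ in its $k$th term, and no $k$th term involves a later $\xi_l$. Now write
\[
\Re(F_k\sigma_k\xi_k)+r_k=\Re\Bigl(F_k\sigma_k\Bigl(\xi_k+\frac{r_k}{F_k\sigma_k}\Bigr)\Bigr),
\]
and recall that $|F_k\sigma_k|^{-1}\prec k^{-\delta}$. Apply Lemma~\ref{l:shift}, with $\cA$ consisting of all the underlying variables except $\xi$. It shows that deleting $r$ from \eqref{eq:DX} changes the law of $(Z_{<n},DX)$ by $o(1)$.

\smallskip
\emph{Step 3. Removal of the factor $F$.}
Put $w_k=\Re(F_k\xi_k)/|F_k|$ and $d\widehat W_s^i=\Re(F_{\lceil s\rceil}dW_s^i)/|F_{\lceil s\rceil}|$. By rotation invariance, $w$ is a standard real Gaussian sequence and the $\widehat W^i$ are real Brownian motions. They are independent of each other and of $(\Wt,\zeta,\zeta^0,\zeta^1,\xi^0,\xi^1)$. The third and fourth terms of \eqref{eq:DX} become
\[
\sum_{i=0,1}DV_{\theta_i}\bigl[(|F|^2v^i)_+^{1/2},\widehat W^i\bigr]+|F|\sigma w.
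\]
We claim that
\begin{equation}\label{eq:hide}
(\Wt,|F|\sigma,|F|^2v^0,|F|^2v^1)\approx(\Wt,\sigma,v^0,v^1).
\end{equation}
Indeed,
\[
\bigl(D(|F|^2v^i)\bigr)_k=|F_k|^2\sigma_k^i\bigl(\xi_k^i+k^\mu\rt(k)+r_k^i\bigr),
\]
where $r_k^i=0$ at roots, and elsewhere
\[
r_k^i=\frac{(|F_k|^2-|F_p|^2)v_p^i}{|F_k|^2\sigma_k^i}\prec k^\mu(d/k)^h.
\]
This depends on $\xi^i$ only through indices below $k$. By \eqref{eq:count} and Lemma~\ref{l:shift}, it may be deleted. The factor $F$ then enters only through $\zeta+\log|F|$ and $\zeta^i+2\log|F|$, and Lemma~\ref{l:zeta} gives \eqref{eq:hide}. Thus
\begin{equation}\label{eq:U}
(Z_{<n},DX)\approx(Z_{<n},\,DZ^{\mathrm{new}}+b+U),
\end{equation}
where
\[
U=\sigma w+\sum_{i=0,1}DV_{\theta_i}\bigl[(v^i)_+^{1/2},\widehat W^i\bigr].
\]
The sequence $U$ is independent of $\Wt$, and its law is the same under both hypotheses.

\smallskip
\emph{Step 4. Decoupling $Z^{\mathrm{new}}$ from $b$.}
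Let $W'$ be a Brownian motion independent of everything else. We show that $Z^{\mathrm{new}}$ in \eqref{eq:U} can be replaced by $V_\theta[1,W']$. Condition on $\sigma$, on all $v^i$ and $\widehat W^i$, and on the increments of $W$ before time $n-1$. This fixes $Z_{<n}$. The two sequences to be compared are then Gaussian with the same mean, and both covariance matrices dominate $\operatorname{diag}(\sigma_k^2)$. The difference of these matrices is $K+K^{\top}$, where
\[
K_{kl}=\Cov\bigl((DZ^{\mathrm{new}})_k,b_l\bigr).
\]
With probability tending to $1$ we have $\sigma_k\ge k^{\delta-\mu}$ for all $k$. By \eqref{eq:dmr} it suffices to prove that
\begin{equation}\label{eq:HS}
\sum_{k,l\ge n}(kl)^{-2(\delta-\mu)}K_{kl}^2\to0.
\end{equation}

For any $g\in L^2\cap L^\infty$,
\begin{equation}\label{eq:g}
\sum_{k\in I_j}\Cov\Bigl((DZ^{\mathrm{new}})_k,\int g\,dW\Bigr)^2\le C\min\bigl\{2^{\gamma j}\|g\|_2^2,\ 2^{3j}\|g\|_\infty^2\bigr\}.
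\end{equation}
The second bound holds because $\varphi_\theta$ is bounded. For the first, each root contributes at most $C\|g\|_2^2$. At other indices, \eqref{eq:phi} bounds the covariance by
\[
C\sum_{l\ge0}(1+l)^{h-5/2}\|g\|_{L^2[k-(l+1)d,\,k-ld]}.
\]
By Young's convolution inequality, all indices with a given $d$ together contribute at most $C\|g\|_2^2$. There are at most $j+1$ values of $d$, which proves \eqref{eq:g}.

Write $B_2^{\mathrm{low}}(l)=\int g_l\,dW$. Then $\|g_l\|_2\le Cl^h\log^2l$, and \eqref{eq:sup} gives $\|g_l\|_\infty\le Cl^{h-1/2}\log^2l$. Recall that $b$ is supported on the roots, that $\mu\le\gamma/4$, and that $\delta=20\gamma$. So the part of \eqref{eq:HS} with $k\in I_j$ and $l\in I_{j'}$ is at most
\[
C\,2^{-39\gamma j}\,2^{3\gamma j'}\min\bigl\{2^{\gamma j},2^{3j-j'}\bigr\}.
\]
For $j'\le6j$ this is at most $C2^{-20\gamma j}$. For $j'>6j$ it is at most $C2^{-39\gamma j}2^{(3\gamma-1/2)j'}$. Summing over $j,j'\ge J$ proves \eqref{eq:HS}.

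\smallskip
\emph{Step 5. Absorption of the true signal.}
Let $\theta=\theta_i$. Given a positive sequence $v^i$, the sum
\[
V_{\theta_i}[1,W']+V_{\theta_i}\bigl[(v^i)^{1/2},\widehat W^i\bigr]
\]
has the same law as $V_{\theta_i}[(v^i+1)^{1/2},\widehat W^i]$. Since $D(v^i+1)=Dv^i+\rt$, adding $1$ to $v^i$ amounts to adding $\rt(k)/\sigma_k^i\prec k^{-\delta}\rt(k)$ to $\xi_k^i$. By \eqref{eq:count} and Lemma~\ref{l:shift}, $v^i+1\approx v^i$. Therefore, under either hypothesis,
\begin{equation}\label{eq:final}
(Z_{<n},DX)\approx(Z_{<n},\,b+U),
\end{equation}
uniformly in $\theta_1\in\Theta_0$. On the right side only $Z_{<n}$ depends on which drift is the true one.

\smallskip
\emph{Step 6. The initial observations.}
Fix $n$ so large that the distance in \eqref{eq:final} is at most $\eps/3$ under both hypotheses, for all $\theta_1\in\Theta_0$. Since $U$ is independent of $\Wt$, it remains to show that the law of $(Z_{<n},b)$ is continuous in $\theta$ in total variation.

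Condition on the restriction of $\Wt$ to $|u|\le1$, which determines $b$. Then $Z_{<n}=(Z_1,\dots,Z_{n-1})$ is Gaussian. Its conditional mean is continuous in $\theta$ in $L^2$, and its conditional covariance matrix is nonrandom and continuous in $\theta$. This matrix is nondegenerate. Indeed, up to a constant, a nontrivial linear combination of $Z_1,\dots,Z_{n-1}$ equals $\int B_0\,d\lambda$, where $\lambda$ is a compactly supported signed measure with an atom at a positive integer. The entire function $u\mapsto\int(e^{isu}-1)\,\lambda(ds)$ is not identically zero, so it does not vanish identically on $|u|>1$. The required continuity now follows by dominated convergence. Taking $\theta_1$ close to $\theta_0$ makes the remaining distance at most $\eps/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\eta\ge h/2$, then $\cH(h,\eta)\subset\cH(h,h/2)$, and Theorem~\ref{th:pos} applies. Let $\eta<h/2$, and take distinct $\theta_0,\theta_1\in\Theta$ as in Theorem~\ref{th:neg}. Suppose that an estimator is consistent on $\Theta\times\cH_\eps(h,\eta)$. By dominated convergence it tends in probability to $\theta_i$ under $(\theta_i,H^i)$, for $i=0,1$. The two laws are then at distance $1$, whereas their distance is at most $\eps<1/2$. This contradiction completes the proof.
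\end{proof}

Finally, we return to the classes of Hurst functions considered in \cite{DKMR}.

\begin{corollary}
Let $0<h_1<h_2<1$ with $h_2>1/2$, and let $0<\kappa\le1$ and $C_0>0$. Consider all Hurst functions satisfying
\[
h_1\le H_t\le h_2,\qquad|H_t-H_s|\le C_0|t-s|^\kappa,\qquad s,t\ge0.
\]
For any step $\Delta>0$ and any interval $\Theta\subset(-\infty,0)$ of positive length, no estimator is consistent for all $\theta\in\Theta$ and all such $H$.
\end{corollary}

\begin{proof}
The reduction to $\Delta=1$ only changes $C_0$. Choose $h$ with $\max(h_1,1/2)<h<h_2$, and $0<\eta<h/2$. Every $H\in\cH_\eps(h,\eta)$ satisfies
\[
|H_t-H_s|\le\eps\min(2,|t-s|)\le2\eps|t-s|^\kappa.
\]
So the class contains $\cH_\eps(h,\eta)$ for small $\eps$, and the preceding proof applies.
\end{proof}

\end{document}
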